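# Global Convergence of Actor-Mimic: A Sharp Condition without Weight Decay or Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-Mimic trains a student policy by repeatedly fitting an expert on the states visited by the previous student. Its convergence theorem requires weight decay and a Lipschitz sampling rule. Later analyses of such iterations also require the feedback to be weak relative to the curvature of the loss under every policy. We prove convergence for linear softmax students without these requirements. Let $H$ be the horizon, let $\delta$ bound the excess loss of one reference student, let $\Lambda$ measure feature coverage under that student alone, and let $c$ measure the sensitivity of the sampling rule relative to it. If $c^2H^2\Lambda\delta$ is below an absolute constant, the iteration has a unique fixed point and converges to it from every initialization, geometrically after $O(H\log(2H(1+\Lambda)))$ rounds. The result allows zero weight decay, arbitrarily large Lipschitz constants, and the discontinuous $\epsilon$-greedy rule. Periodic examples show that the condition is sharp up to the constant, and that the original theorem is false without an additional hypothesis.

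## 1 Introduction

A student that imitates an expert changes its own training distribution as it learns. Actor-Mimic (Parisotto et al., 2016) handles this by running the student, fitting the expert's action probabilities on the visited states, and repeating. Theorem 1 of that paper treats a linear softmax student with positive weight decay. It asserts convergence to a unique solution whenever the induced Markov chains are irreducible and aperiodic and the map from Q-values to sampling policies is Lipschitz.

The proof is a contraction argument, and it needs a product of Lipschitz constants to be less than one. That condition is missing from the statement. Later work on imitation learning and repeated retraining makes it explicit: the sensitivity of the data to the model must be small compared with a strong convexity constant that holds for every deployed model (Cheng & Boots, 2018; Perdomo et al., 2020; Mofakhami et al., 2023).

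Such conditions are restrictive here. A poor policy may reach the late stages of a game with exponentially small probability, so uniform strong convexity has to come from heavy weight decay. The $\epsilon$-greedy rule is also discontinuous. The Actor-Mimic experiments used that rule and no weight decay.

This paper gives a convergence condition that needs curvature under only one policy and does not require the update to be globally continuous. The main step shows that the iteration acquires coverage of the reference policy's states from any starting point, even though it discards all earlier data. Once it has done so, it enters a region where the update contracts. We then construct periodic orbits that match the condition up to an absolute constant.

## 2 Background: Policy Regression with a Linear Student

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ and transition kernel $\mathcal T$. A policy is *positive* if it gives every action positive probability in every state. We assume that the chain is irreducible under positive policies and write $D_\pi$ for its stationary distribution. Aperiodicity is not needed. The expert $\pi_E$ is positive, as is any Boltzmann policy.

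Given features $\phi(s)\in\mathbb R^K$, a matrix $\theta\in\mathbb R^{K\times|\mathcal A|}$ defines Q-values $Q_\theta(s)=\theta^\top\phi(s)$ and predictions $p_\theta(s)=\operatorname{softmax}Q_\theta(s)$. For a state distribution $D$ and weight decay $\lambda\ge0$, the objective is

$$L_D(\theta)=\mathbb E_{s\sim D}\Big[-\sum_a\pi_E(a|s)\log p_\theta(a|s)\Big]+\frac\lambda2\|\theta\|_2^2 .$$

Put $|v|=\max_{s,a,a'}\big(Q_v(s,a)-Q_v(s,a')\big)$. Directions with $|v|=0$ do not affect predictions, so we take all parameters in their orthogonal complement $\Theta$. If $D$ is positive, $L_D$ is strictly convex and coercive on $\Theta$. Its minimizer $\theta(D)$ is the minimum-norm minimizer among all matrices.

An operator $\Gamma$ converts Q-values into a positive sampling policy $\pi_\theta=\Gamma(Q_\theta)$. The Actor-Mimic iteration is

$$\theta_{t+1}=G(\theta_t),\qquad G(\theta)=\theta(D_{\pi_\theta}).\tag{1}$$

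We write $\pi_t=\pi_{\theta_t}$ and $D_t=D_{\pi_t}$. The squared Hellinger distance is $h^2(p,p')=\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2$. It satisfies $h^2(p,p')\le\mathrm{KL}(p\|p')$.

## 3 Problem Constants

Fix any reference parameter $\theta^\circ\in\Theta$, with predictions $p^\circ$, sampling policy $\pi^\circ$ and stationary distribution $D^\circ$. The algorithm does not need to know $\theta^\circ$.

### 3.1 Horizon

Choose a state $o$ and let $T=\min\{n\ge1:s_n=o\}$. An *episode* starts at $o$ and ends at time $T$. Let $H\ge1$ be an integer satisfying the following two conditions.

- **(H1)** $\mathbb E_s^{\pi_\theta}T\le H$ for every starting state $s$ and every $\theta$.
- **(H2)** $\|\log(D_\pi/D_{\pi'})\|_\infty\le2H\|\log(\pi/\pi')\|_\infty$ for all positive policies $\pi,\pi'$.

Both hold if $T\le H$ always. In that case the expected number of visits to a state during an episode is a polynomial in $\pi$ of degree at most $H$ with nonnegative coefficients, and normalizing gives (H2). This includes multitask training, with $o$ selecting a game at random.

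A finite $H$ also exists in every MDP of Section 2 when the probabilities produced by $\Gamma$ are bounded below. Irreducibility then gives (H1). The Markov chain tree theorem expresses $D_\pi(s)$, up to normalization, as a polynomial of degree $|\mathcal S|-1$ with nonnegative coefficients. Hence (H2) holds for $H\ge|\mathcal S|$ (cf. O'Cinneide, 1993).

### 3.2 Sampling Operator

Let $c\ge1$ satisfy the following two conditions.

- **(G1)** $h^2(\pi_\theta(s),\pi^\circ(s))\le c^2\,\mathrm{KL}(p_\theta(s)\|p^\circ(s))$ for all $\theta$ and $s$.
- **(G2)** $\|\log(\pi_\theta/\pi_{\theta'})\|_\infty\le c|\theta-\theta'|$ whenever $|\theta-\theta^\circ|\le1/c$ and $|\theta'-\theta^\circ|\le1/c$.

Three cases are of interest.

*Softmax sampling.* For $\pi_\theta=(1-\epsilon)p_\theta+\epsilon/|\mathcal A|$ with $\epsilon\in[0,1]$, we can take $c=1$. Mixing with a fixed distribution increases neither the Hellinger distance nor the largest absolute log ratio.

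*Lipschitz operators.* Suppose $\Gamma$ acts state by state, is Lipschitz with any constant, and produces probabilities bounded below. Then a finite $c$ exists. Q-values sum to zero over actions on $\Theta$, so their oscillation controls their norm, which gives (G2). If $Q_{\theta-\theta^\circ}(s)$ has oscillation $x$, then $h(\pi_\theta(s),\pi^\circ(s))=O(\min\{1,x\})$. Some action has $|\log(p_\theta/p^\circ)|\ge x/2$, so $h(p_\theta(s),p^\circ(s))\ge(1-e^{-x/4})\sqrt{\min p^\circ}$. These two bounds give (G1).

*The $\epsilon$-greedy operator.* Suppose the best action of $Q_{\theta^\circ}$ leads by at least $\Delta>0$ in every state. We can take $c=2\sqrt{|\mathcal A|}/(1-e^{-\Delta/2})$ for every $\epsilon\in(0,1]$. Condition (G2) holds because $1/c<\Delta$, so the policy is constant on the ball in question. If the greedy action at $s$ changes from $a$ to $a'$, then

$$h^2(p_\theta(s),p^\circ(s))\ge\tfrac12\Big(\sqrt{p^\circ(a|s)}-\sqrt{p^\circ(a'|s)}\Big)^2\ge2/c^2 .$$

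Since $h^2\le2$ always, (G1) follows.

### 3.3 Coverage and Excess Loss

The Hessian of the objective is

$$\nabla^2L_D(\theta)[v,v]=\mathbb E_{s\sim D}\operatorname{Var}_{a\sim p_\theta(s)}Q_v(s,a)+\lambda\|v\|_2^2 .$$

Set $\Sigma=\nabla^2L_{D^\circ}(\theta^\circ)$ and $\|v\|_\Sigma^2=\Sigma[v,v]$. Let $\Lambda,\delta>0$ satisfy

$$|v|^2\le\Lambda\|v\|_\Sigma^2\quad\text{for all }v\in\Theta,\qquad L_{D_\pi}(\theta^\circ)-\min L_{D_\pi}\le\delta\quad\text{for all positive }\pi .\tag{2}$$

Thus $\Lambda$ is a maximal leverage score under the reference policy. It is finite even when $\lambda=0$. The excess loss $\delta$ can be small even when no student represents the expert well.

## 4 Convergence Properties

### 4.1 A Fixed Sampling Policy

We use two standard facts. The Bregman divergence of log-sum-exp is a KL divergence, and the gradient of $L_D$ vanishes at $\theta(D)$. Therefore

$$L_D(\theta^\circ)-L_D(\theta(D))=\mathbb E_D\,\mathrm{KL}(p_{\theta(D)}\|p^\circ)+\frac\lambda2\|\theta(D)-\theta^\circ\|_2^2 .\tag{3}$$

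Also, $|\log(p_\theta/p_{\theta'})|\le|\theta-\theta'|$ and $\operatorname{Var}X=\min_b\mathbb E(X-b)^2$. Therefore

$$e^{-|\theta-\theta'|}\nabla^2L_D(\theta')\preceq\nabla^2L_D(\theta)\preceq e^{|\theta-\theta'|}\nabla^2L_D(\theta').\tag{4}$$

The next lemma is a localization argument in the style of Bach (2010).

**Lemma 1.** *Suppose $\Lambda\delta<1/196$. If $D$ is the stationary distribution of a positive policy and $\nabla^2L_D(\theta^\circ)\succeq\Sigma/32$, then $\|\theta(D)-\theta^\circ\|_\Sigma\le14\sqrt\delta$.*

*Proof.* Let $v=\theta(D)-\theta^\circ$, which we may assume is nonzero, and let $g(x)=L_D(\theta^\circ+xv)$. Since $g'(1)=0$,

$$\delta\ge g(0)-g(1)=\int_0^1xg''(x)\,dx .$$

By (4), $g''(x)\ge\|v\|_\Sigma^2/(32e)$ for $0\le x\le\min\{1,(\sqrt\Lambda\|v\|_\Sigma)^{-1}\}$. It follows that $\min\{\|v\|_\Sigma^2,1/\Lambda\}\le64e\delta<196\delta$. By hypothesis, the minimum cannot be $1/\Lambda$. ∎

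### 4.2 An Adaptive Sampling Policy

The initial policy need not satisfy the Hessian bound in Lemma 1. Our main result rests on showing that all sufficiently late iterates do. Its proof is in Appendix A.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\lambda\ge0$, let $H,c,\Lambda,\delta$ be as in Section 3, and suppose*

$$q:=C_0\,cH\sqrt{\Lambda\delta}<1 .$$

*Then $G$ has a unique fixed point $\theta^*$, and $\|\theta^*-\theta^\circ\|_\Sigma\le14\sqrt\delta$. For every initialization,*

$$\|\theta_t-\theta^*\|_\Sigma\le28\sqrt\delta\;q^{\,t-t_0-1}\qquad\text{for all }t>t_0:=\big\lceil4H\log_2\big(20H(1+\Lambda)\big)\big\rceil ,$$

*and $\pi_t\to\pi^*:=\pi_{\theta^*}$.*

*If instead $\theta_{t+1}=G(\theta_t)+\xi_t$, where $\xi_t\in\Theta$ and $\xi_t\to0$ almost surely, then $\theta_t\to\theta^*$ and $\pi_t\to\pi^*$ almost surely.*

The last assertion covers stochastic inner loops solved with increasing accuracy. The numbers of states, actions, features and games enter only through the four constants. Two choices of reference parameter illustrate the theorem.

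**Corollary 1.** *The iteration converges globally to a unique fixed point in each of the following cases.*

1. *Some $\theta^\circ$ satisfies $\max_s\mathrm{KL}(\pi_E(s)\|p^\circ(s))+\frac\lambda2\|\theta^\circ\|_2^2<(C_0^2c^2H^2\Lambda)^{-1}$.*
2. *The features satisfy $\|\phi(s)\|_2\le R$, the constant $c$ is valid for $\theta^\circ=0$, and $\lambda>\sqrt2\,C_0cHR^2$.*

*Proof.* In the first case, the left side bounds the excess loss, because $L_D$ is at least the mean entropy of the expert. In the second, $|v|^2\le2R^2\|v\|_2^2$ and $\|\nabla L_D(0)\|_2\le\sqrt2R$. Strong convexity lets us take $\Lambda=2R^2/\lambda$ and $\delta=R^2/\lambda$. ∎

The second case is the familiar regime of large weight decay. The first gives convergence for every operator in Section 3.2, however large its Lipschitz constant, once the approximation error and weight decay are small enough.

To see why coverage under one policy matters, consider a chain of $H\ge2$ states with one-hot features and two actions, one of which ends the episode. Use softmax sampling and a reference policy that continues with probability $1-1/H$. Each state then has mass $\Omega(1/H)$, and its Bernoulli action has variance $\Omega(1/H)$, so $\Lambda=O(H^2)$. Under the uniform policy, the last state has mass at most $2^{1-H}$.

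### 4.3 Performance Guarantee

Let $J(\pi)$ be the stationary average of a nonnegative reward on state-action pairs.

**Proposition 1.** *Under the hypotheses of Theorem 1,*

$$J(\pi^*)\ge e^{-42cH\sqrt{\Lambda\delta}}J(\pi^\circ).$$

*For the $\epsilon$-greedy operator, with $c$ as in Section 3.2, the exact iteration has $\pi_t=\pi^\circ$ for all $t>t_0$.*

*Proof.* Appendix A shows that $\theta^*$ and all $\theta_t$ with $t>t_0$ satisfy $|\theta-\theta^\circ|\le14\sqrt{\Lambda\delta}\le1/c$. By (G2) and (H2), the stationary state-action probabilities of $\pi^*$ and $\pi^\circ$ have absolute log ratio at most $(2H+1)c\cdot14\sqrt{\Lambda\delta}$. This gives the first claim. The $\epsilon$-greedy policy is constant on this ball, which gives the second. ∎

In particular, if $\theta^\circ$ has the same greedy actions as the expert, the iteration recovers the expert's $\epsilon$-greedy policy exactly within $t_0+1$ rounds.

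## 5 Sharpness

The condition in Theorem 1 cannot be relaxed by more than an absolute factor. The construction is in Appendix B.

**Theorem 2.** *There is an absolute constant $C_1$ such that, for every $c\ge C_1$, every integer $H\ge C_1$ and every sufficiently large $\Lambda$, there are two-action instances of each of the following kinds with constants $H,c,\Lambda,\delta$.*

- *(a) There are three features, $\delta\le C_1/(c^2H^2\Lambda)$, and $\Gamma$ acts state by state, has probabilities bounded below, and is $2$-Lipschitz in Euclidean norm.*
- *(b) There are $O(\log H)$ features, $\delta\le C_1\log^2H/(H^2\Lambda)$, and $\Gamma$ is $\epsilon$-greedy for some $\epsilon>0$.*

*In both cases $G$ has a periodic orbit with $\lfloor H/4\rfloor$ distinct policies. The MDP is irreducible and aperiodic under every positive policy, and $\lambda$ may be zero or any sufficiently small positive number.*

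Part (a) with $\lambda>0$ satisfies the hypotheses of Theorem 1 of Parisotto et al. (2016) and contradicts its conclusion. Part (b) with $c=C_1$ shows that the dependence on $H$ and $\Lambda$ is sharp up to $\log^2H$ for $\epsilon$-greedy sampling itself.

## 6 Related Work

The original analysis of Actor-Mimic adapts Perkins & Precup (2002), who prove convergence of approximate policy iteration when the improvement operator has a sufficiently small Lipschitz constant. Melo et al. (2008) and Zou et al. (2019) use similar conditions for SARSA.

The closest result in imitation learning is due to Cheng & Boots (2018). They prove last-iterate convergence of value aggregation when the ratio of gradient sensitivity to uniform strong convexity is below one, and give a divergent example above one. Lee et al. (2018) and Cheng et al. (2020) develop this approach through dynamic regret. Czarnecki et al. (2019) prove convergence of on-policy distillation for tabular students and also exhibit oscillating dynamics. The possibility of nonconvergence is therefore known. Theorem 2 identifies the excess loss at which it can begin.

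Iteration (1) is an instance of repeated risk minimization. Perdomo et al. (2020) and Mofakhami et al. (2023) prove that this procedure contracts under weak feedback. Beyond that regime, computing a stable point is PPAD-hard in general (Anagnostides et al., 2026), although online algorithms produce stable mixtures (Farina & Perdomo, 2026). Hardt (2026) obtains convergence under strong feedback through regularization or normalization, in an analysis centered on models where the feature distribution does not affect the fit. In our setting, that effect is the entire source of feedback.

Learning one more step of an episode in each round is the idea behind forward training (Ross & Bagnell, 2010). Lavington et al. (2022) use an induction of this kind to prove constant regret for DAgger (Ross et al., 2011) with an exactly realizable expert. They also give regret bounds in terms of an excess loss similar to $\delta$. Lemma 2 below allows errors and shared parameters, retains no old data, and controls every late iterate. Its martingale identity is standard for Hellinger processes (Jacod & Shiryaev, 2003). Trajectory Hellinger bounds are used in imitation learning by Foster et al. (2024) and, with stopping times, by Goel et al. (2026). The additional step here is to compare stopping times across rounds.

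## 7 Discussion

Up to an absolute constant, $c^2H^2\Lambda\delta$ determines the worst-case convergence threshold of Actor-Mimic. Below it, weight decay, global continuity and a quantitative coverage assumption on other policies are unnecessary.

The condition is sufficient and need not be necessary for a particular MDP. Since we take $c\ge1$, it does not exploit sampling operators that are nearly constant, for which the classical contraction argument remains available. The lower bound uses large $\Lambda$ and a small exploration rate. Sharper results outside that range, and finite-sample rates, remain open.

## Appendix A: Proof of Theorem 1

The first lemma provides coverage. It holds for arbitrary students, including nonlinear ones.

**Lemma 2.** *Let $\pi^\circ,\pi_0,\pi_1,\ldots$ be positive policies, each satisfying $\max_s\mathbb E_sT\le H$. Suppose*

$$\mathbb E_{s\sim D_{j-1}}h^2(\pi_j(s),\pi^\circ(s))\le\beta\le\frac1{8000H^2}\qquad\text{for all }j\ge1 .$$

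*Put $r=2^{-1/(4H)}$. Whenever $20Hr^t\le1$, every $f:\mathcal S\to[0,1]$ satisfies*

$$\mathbb E_{D^\circ}f\le16\,\mathbb E_{D_t}f+2Hr^t+1728H^2\beta .$$

*Proof.* Let $\mathbb P,\mathbb E$ refer to an episode under $\pi^\circ$, and $\mathbb P_j,\mathbb E_j$ to an episode under $\pi_j$. Write $\ell^\circ=\mathbb ET$ and $\ell_j=\mathbb E_jT$. The cycle formula for stationary distributions gives

$$\mathbb E_j\sum_{n<T}f(s_n)=\ell_j\,\mathbb E_{D_j}f ,$$

and likewise for $\pi^\circ$.

Use the filtration generated by $(s_0,a_0,\ldots,s_n)$. For $n\le T$, define the likelihood ratios

$$M_n^j=\prod_{k<n}\frac{\pi_j(a_k|s_k)}{\pi^\circ(a_k|s_k)} .$$

Let $\tau_j$ be the first $n<T$ with $\big|\sqrt{M_n^j}-1\big|\ge1/2$, or $T$ if there is none. Then $1/4<M_n^j<9/4$ for $n<\tau_j$. Put $x_j=\mathbb P(\tau_j<T)$. For $j\ge1$, put

$$\rho_j=\min\{\tau_j,\tau_{j-1}\},\qquad F_j=\{\tau_j\le\tau_{j-1},\ \tau_j<T\}.$$

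*Step 1: a policy rarely departs from the reference as early as its predecessor.* Write $h_j^2(s)=h^2(\pi_j(s),\pi^\circ(s))$ and $Y_n=\big(\sqrt{M_n^j}-1\big)^2$. Before time $T$, the conditional mean of $M_{n+1}^j$ is $M_n^j$, and that of $\sqrt{M_{n+1}^j}$ is $\sqrt{M_n^j}\,(1-h_j^2(s_n)/2)$. Hence $Y_{n+1}-Y_n$ has conditional mean $\sqrt{M_n^j}\,h_j^2(s_n)$.

For $n<\rho_j$ we have $\sqrt{M_n^j}\le6M_n^{j-1}$. Optional stopping at bounded truncations of $\rho_j$, followed by Fatou's lemma, gives

$$\mathbb EY_{\rho_j}\le6\,\mathbb E\sum_{n<T}M_n^{j-1}h_j^2(s_n)\le6\beta\ell_{j-1}.\tag{5}$$

On $F_j$ we have $Y_{\rho_j}\ge1/4$. Therefore $\mathbb P(F_j)\le24\beta\ell_{j-1}$.

*Step 2: tracing a departure backwards.* Suppose $\tau_t<T$. Let $k\le t$ be the largest nonnegative integer with

$$\tau_{t-k}<\tau_{t-k+1}<\cdots<\tau_t .$$

Then $T>\tau_{t-k}+k$. If $k=t$, this implies $T>t$. If $k<t$, maximality implies that $F_{t-k}$ occurs.

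Markov's inequality, applied in blocks of $2H$ steps, gives $\max_s\mathbb P_s^{\pi^\circ}(T>k)\le2r^{2k}$. The event $F_j$ is determined at time $\tau_j$. The strong Markov property and a union bound now yield

$$x_t\le2r^{2t}+48\beta\sum_{k=0}^{t-1}r^{2k}\ell_{t-k-1}.\tag{6}$$

*Step 3: controlling episode lengths.* Since $M_n^j\le2+2Y_n$, a change of measure and (5) give

$$\mathbb P_j(\rho_j<T)\le2(x_j+x_{j-1})+12\beta\ell_{j-1}.$$

Also, $\mathbb E_j\rho_j=\mathbb E\sum_{n<\rho_j}M_n^j\le\frac94\ell^\circ$. The expected time remaining after $\rho_j$ is at most $H$, so

$$\ell_j\le\tfrac94\ell^\circ+2H(x_j+x_{j-1})+12H\beta\ell_{j-1}.\tag{7}$$

We claim that $\ell_j\le b_j:=3\ell^\circ+20Hr^j$. This holds for $j=0$ because $\ell_0\le H$. Assume it holds below $j$. Using $b_{i-k}\le r^{-k}b_i$ and $1/(r(1-r))\le9H$ in (6), we obtain

$$x_i\le2r^i+432H\beta b_i\qquad(i\le j).\tag{8}$$

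Substitute (8) into (7) and use $1/r\le2^{1/4}$. This gives

$$\ell_j\le\tfrac94\ell^\circ+9Hr^j+2000H^2\beta b_j\le\tfrac34b_j+\tfrac14b_j .$$

The claim follows, and (8) holds for every $i$.

*Step 4: comparing the distributions.* Split an episode at $\tau_t$. Before that time $1\le4M_n^t$, and $\mathbb E(T-\tau_t)\le Hx_t$. Thus

$$\ell^\circ\,\mathbb E_{D^\circ}f\le4\ell_t\,\mathbb E_{D_t}f+Hx_t .$$

If $20Hr^t\le1$, then $\ell_t\le b_t\le4\ell^\circ$, since $\ell^\circ\ge1$. Divide by $\ell^\circ$ and apply (8). ∎

For the rest of this appendix take $C_0=30000$, which we have not optimized. Write $z=cH\sqrt{\Lambda\delta}$, so that $z<1/C_0$. In particular, $\Lambda\delta<1/196$. Let

$$\mathcal B=\{\theta\in\Theta:\|\theta-\theta^\circ\|_\Sigma\le15\sqrt\delta\}.$$

**Lemma 3.** *For all $\theta,\theta'\in\mathcal B$,*

$$\|G(\theta)-\theta^\circ\|_\Sigma\le14\sqrt\delta,\qquad\|G(\theta)-G(\theta')\|_\Sigma\le q\|\theta-\theta'\|_\Sigma .$$

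*Proof.* On $\mathcal B$ we have $|\theta-\theta^\circ|\le15z/(cH)\le1/c\le1$, so (G2) applies. Let $D,D'$ be the stationary distributions of $\pi_\theta,\pi_{\theta'}$. By (H2), their absolute log ratios to $D^\circ$ are at most $30z$. Both therefore lie between $D^\circ/2$ and $2D^\circ$.

Let $\mu(s,a)=D(s)\pi_\theta(a|s)$, and define $\mu'$ similarly. Then

$$\|\log(\mu'/\mu)\|_\infty\le3cH\sqrt\Lambda\,\|\theta-\theta'\|_\Sigma\le90z\le1 .$$

Consequently

$$w:=\|\mu'/\mu-1\|_\infty\le6cH\sqrt\Lambda\,\|\theta-\theta'\|_\Sigma .\tag{9}$$

Lemma 1 applies to $D$ and gives the first assertion. The second is immediate if $w=0$. Otherwise, extrapolate to

$$\mu''=\mu+\frac{\mu'-\mu}{2w}.$$

This is a probability distribution between $\mu/2$ and $3\mu/2$. It inherits the linear stationarity equations

$$\sum_a\mu''(s',a)=\sum_{s,a}\mu''(s,a)\mathcal T(s'|s,a).$$

Its state marginal $D''$ is therefore the stationary distribution of the positive policy $\mu''(s,a)/D''(s)$. Moreover, $D'=(1-2w)D+2wD''$.

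All three distributions $D,D',D''$ lie between $D^\circ/4$ and $3D^\circ$. By Lemma 1, their minimizers are within $14\sqrt\delta$ of $\theta^\circ$. By (4), their Hessians lie between $\Sigma/(4e)$ and $3e\Sigma$ throughout $\mathcal B$.

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_\Sigma$. The gradient is affine in the distribution, and $\nabla L_D(\theta(D))=0$. Hence

$$
\begin{aligned}
\|\theta(D')-\theta(D)\|_\Sigma
&\le4e\,\|\nabla L_{D'}(\theta(D))\|_*
=8ew\,\|\nabla L_{D''}(\theta(D))\|_*\\
&\le24e^2w\,\|\theta(D)-\theta(D'')\|_\Sigma
\le672e^2w\sqrt\delta .
\end{aligned}
$$

Now use (9) and $4032e^2<C_0$. ∎

*Proof of Theorem 1.* By (2), (3) and (G1), the exact iteration satisfies

$$\mathbb E_{D_{j-1}}h^2(\pi_j,\pi^\circ)\le c^2\delta\le\beta:=2c^2\delta\qquad(j\ge1).\tag{10}$$

We first show that

$$\nabla^2L_{D_t}(\theta^\circ)\succeq\Sigma/32\qquad(t\ge t_0).\tag{11}$$

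Fix $v$ with $\|v\|_\Sigma=1$ and let $V(s)=\operatorname{Var}_{a\sim p^\circ(s)}Q_v(s,a)$. Then $0\le V\le|v|^2/4\le\Lambda/4$.

If $\Lambda\le1$, then $\lambda\|v\|_2^2=1-\mathbb E_{D^\circ}V\ge3/4$, which gives (11).

If $\Lambda>1$, then $H^2\beta\le2z^2\le1/8000$. Lemma 2 with $f=V/\Lambda$ gives

$$1=\mathbb E_{D^\circ}V+\lambda\|v\|_2^2\le16\big(\mathbb E_{D_t}V+\lambda\|v\|_2^2\big)+2H\Lambda r^t+3456z^2 .$$

For $t\ge t_0$, the last two terms sum to at most $1/2$. This proves (11).

By Lemma 1, every orbit satisfies $\|\theta_t-\theta^\circ\|_\Sigma\le14\sqrt\delta$ for $t>t_0$. By Lemma 3 and the contraction mapping theorem, $\mathcal B$ contains a unique fixed point $\theta^*$. It lies within $14\sqrt\delta$ of $\theta^\circ$, and the stated rate follows. Every orbit enters $\mathcal B$, so no fixed point lies outside it. Convergence of the policies follows from (G2).

For the perturbed iteration, fix a sample path on which $\xi_t\to0$. The predictions at $\theta_{t+1}$ and $G(\theta_t)$ have absolute log ratio at most $|\xi_t|$. Each function $\mathrm{KL}(\cdot\|p^\circ(s))$ is uniformly continuous on the simplex. Hence (3) gives $\mathbb E_{D_t}\mathrm{KL}(p_{\theta_{t+1}}\|p^\circ)\le2\delta$ for all large $t$.

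The bound by $\beta$ in (10) therefore holds on a tail of the sequence. Applying the preceding argument to that tail gives $\|G(\theta_t)-\theta^\circ\|_\Sigma\le14\sqrt\delta$ eventually. Thus $\theta_t\in\mathcal B$ eventually, and from then on

$$\|\theta_{t+1}-\theta^*\|_\Sigma\le q\|\theta_t-\theta^*\|_\Sigma+\|\xi_t\|_\Sigma .$$

It follows that $\theta_t\to\theta^*$ and $\pi_t\to\pi^*$. ∎

## Appendix B: Proof of Theorem 2

We build parallel corridors that the student always leaves before reaching the informative states at their ends. Each round moves the exit one step later in every corridor but one. In that corridor a new exit appears at the entrance, at little cost in loss.

The notation $\lesssim$ hides absolute constants. Let $\sigma(x)=1/(1+e^{-x})$, and let $\mathrm{kl}(x,x')$ be the KL divergence from $\mathrm{Ber}(\sigma(x))$ to $\mathrm{Ber}(\sigma(x'))$, in that argument order.

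### B.1 Construction

Put $m=\lfloor H/4\rfloor$, which we may take larger than any given absolute constant. Choose unit vectors $u_k\in\mathbb R^d$, indexed by $k\in\mathbb Z/m\mathbb Z$, with $\langle u_j,u_k\rangle\le1-\gamma$ for $j\ne k$. Set $L=2\log m/\gamma$. The two cases use the following choices.

- **(a)** Take $d=2$, equally spaced vectors, and $\gamma=1-\cos(2\pi/m)$. Then $L\ge m$. A number $b\in(0,1/L]$ will be chosen below.
- **(b)** Take $d=\lceil64\log m\rceil$, $\gamma=3/4$ and $b=1$. Suitable vectors exist by Hoeffding's inequality and a union bound for normalized random sign vectors.

In both cases put $\zeta=\log b\le0$ and $\nu=\sqrt{100Lb/m}$. For large $m$ we have $\nu\le1/2$, $d\le m$ and $L\ge6$. The remaining parameters are a large $N\ge L$ and small $\eta\le1/4$, $\epsilon\le1/m$ and $\lambda\ge0$.

**Transitions.** The actions are *continue* and *exit*. They affect transitions only at states called gates.

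From $o$, the process returns to $o$ with probability $1/2$, enters a uniformly chosen corridor with probability $\eta$, and otherwise moves to idle states. Corridor $i$ consists of $m$ gates, of types $i,i+1,\ldots,i+m-1$ in that order. Exiting at a gate of type $k$ leads through $d$ *signal states* of type $k$. Continuing through all the gates leads through $m$ *tail states*.

Idle states pad every episode, other than the immediate return, to length exactly $H$. States record the time and corridor as needed, and only reachable states are included.

The chain is irreducible and aperiodic under every positive policy. Conditions (H1) and (H2) hold because $T\le H$. The mean episode length is $\ell=(H+1)/2$ under every policy.

**Features and expert.** Identify $\theta\in\Theta$ with the difference $y=(y_0,w)\in\mathbb R\times\mathbb R^d$ of its two columns, so that the logit of *exit* is $\langle\phi(s),y\rangle$. Use the following features.

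| State | Feature |
|---|---|
| $o$ and idle states | $(2,0)$ |
| Gate of type $k$ | $(\zeta-L,\ Lu_k)$ |
| First signal state of type $k$ | $(2,\ \nu u_{k+1})$ |
| Other signal states of type $k$ | $(2,\ Nf_l)$, where $f_1,\ldots,f_{d-1}$ is an orthonormal basis of $u_{k+1}^\perp$ |
| Tail states | $(2,\ Ne_j)$, cycling through the standard basis |

The reference parameter is $y^\circ=(1,0)$. The expert agrees with $p^\circ$ except at first signal states, where its logit is $2+2\nu$.

**Sampling.** The operator $\Gamma$ exits with probability $\epsilon/2$ at logits at most $\zeta-1$, and with probability $1-\epsilon/2$ at logits above $\zeta$. In case (a), interpolate linearly, which makes $\Gamma$ $2$-Lipschitz in Euclidean norm. In case (b), $\zeta=0$ and we use the $\epsilon$-greedy operator.

### B.2 The Problem Constants

**Sampling constant.** The policy is constant on $|\theta-\theta^\circ|\le1$, so (G2) holds for every $c\ge1$. If the policy differs from $\pi^\circ$ at a state other than a gate, the logit there is at most zero. The KL divergence in (G1) is then at least $\mathrm{kl}(0,2)$.

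If the policy differs at a gate, that divergence is at least

$$\mathrm{kl}(\zeta-1,\zeta-L)\ge\frac b{2e}(L-3).$$

Here we used $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\ge p\log(p/p')-p$, together with $\sigma(\zeta-1)\ge b/(2e)$ and $\sigma(\zeta-L)\le be^{-L}$.

Thus (G1) holds whenever $c^2\ge C(1+1/(Lb))$, for an absolute constant $C$. Assume $c^2\ge2C$. This suffices in case (b). In case (a), choose $b=2C/(c^2L)$.

**Coverage.** Under $\pi^\circ$, states with feature $(2,0)$ have mass at least $1/4$. An entered corridor is completed with probability at least $1/2$. Each feature $(2,Ne_j)$ therefore has mass $\gtrsim\eta/d$. For a direction $v=(v_0,w)$,

$$v_0^2+\frac\eta d\sum_j(2v_0+Nw_j)^2\lesssim\|v\|_\Sigma^2,\qquad|v|\le(L+|\zeta|)|v_0|+N\|w\|_2 .$$

The first inequality gives $N^2\|w\|_2^2\lesssim(d/\eta)\|v\|_\Sigma^2$. Hence the coverage condition in (2) holds whenever

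$$\Lambda\ge C'\big((L+|\zeta|)^2+d/\eta\big),$$

where $C'$ is absolute and does not depend on $N$. For sufficiently large $\Lambda$, take $\eta=2C'd/\Lambda$.

**Excess loss.** First signal states have total mass at most $\eta/\ell$ under every policy. At each of them, $\mathrm{kl}(2+2\nu,2)\le\nu^2/2$. Since $\|\theta^\circ\|_2^2=1/2$, we can take

$$\delta=\frac{\eta\nu^2}H+\frac\lambda4\lesssim\frac{dLb}{H^2\Lambda}$$

when $\lambda$ is sufficiently small. This gives the claimed bound in both cases.

### B.3 The Periodic Orbit

Say that a parameter has *pattern $k$* if its logit exceeds $\zeta$ at gates of type $k$ and is below $\zeta-1$ at all other gates. This is an open condition. All parameters with pattern $k$ induce the same stationary distribution $D^{(k)}$.

It suffices to show that $\theta(D^{(k)})$ has pattern $k+1$ for every $k$. These $m$ minimizers then form a periodic orbit with distinct policies.

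**Reduction to one dimension.** First set $\epsilon=\lambda=0$, using normalized episode visit counts as the state distribution. Every corridor is exited at its gate of type $k$.

Let $n_j\le1$ be the probability of visiting a gate of type $j$, conditional on entering a corridor. Type $k+1$ is visited only in corridor $k+1$, so $n_{k+1}=1/m$. Up to an additive constant, the objective multiplied by $\ell/\eta$ is

$$
\begin{aligned}
\Psi(y)={}&\frac A\eta\,\mathrm{kl}(2,2y_0)+\sum_l\mathrm{kl}\big(2,\,2y_0+N\langle f_l,w\rangle\big)\\
&+\mathrm{kl}\big(2+2\nu,\,2y_0+\nu\langle u_{k+1},w\rangle\big)\\
&+\sum_jn_j\,\mathrm{kl}\big(\zeta-L,\,(\zeta-L)y_0+L\langle u_j,w\rangle\big),
\end{aligned}
$$

where $A\ge1$ is the expected number of visits to $o$ and the idle states. This function is strictly convex and coercive.

The restriction $g(x)=\Psi(1,xu_{k+1})$ does not depend on $\eta$ or $N$. Let $x_*$ be its unique minimizer. At the minimizer of $\Psi$, every term lies between zero and $g(x_*)$.

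As $\eta\to0$ and $N\to\infty$, the first line therefore forces $y_0\to1$ and $\langle f_l,w\rangle\to0$. The second line keeps $\langle u_{k+1},w\rangle$ bounded. Every limit point has the form $(1,xu_{k+1})$ with $g(x)\le g(x_*)$. The minimizer of $\Psi$ thus tends to $(1,x_*u_{k+1})$.

**The next gate is exited.** Put $\omega_j=\langle u_j,u_{k+1}\rangle$. Then

$$g'(x)=\nu\big[\sigma(2+\nu x)-\sigma(2+2\nu)\big]+\sum_jn_jL\omega_j\big[\sigma(\zeta-L+Lx\omega_j)-\sigma(\zeta-L)\big].$$

Every term in the sum is nonnegative for $x\ge0$.

At $x=1$, the first term of $g'$ is at most $-\nu^2/25=-4Lb/m$, because $\sigma'\ge1/25$ on $[2,3]$. The summand with $j=k+1$ is at most $Lb/m$. Every other summand is at most $Lbe^{-\gamma L}=Lb/m^2$.

Hence $g'(1)<0$ and $x_*>1$. The limiting logit at gates of type $k+1$ is $\zeta+L(x_*-1)>\zeta$.

**The other gates are passed.** Their limiting logits are at most $\zeta-L+Lx_*(1-\gamma)$.

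In case (b), $g'(2)\ge0$ gives $x_*\le2$. These logits are then at most $\zeta-L/2<\zeta-1$.

In case (a), $mb\le1$, so $\sigma(\zeta+\log m)\ge mb/2$. Keeping only the summand with $j=k+1$ gives

$$g'(1+\gamma/2)\ge-\frac{\nu^2}4+\frac Lm\Big(\frac{mb}2-b\Big)=\frac{Lb}m\Big(\frac m2-26\Big)>0 .$$

Therefore $x_*<1+\gamma/2$, and these logits are at most $\zeta-L\gamma/2=\zeta-\log m<\zeta-1$.

**Returning to positive exploration.** In both cases the limiting minimizer has pattern $k+1$. Patterns are open and there are finitely many values of $k$. We can therefore fix $N$ so that the minimizer of $\Psi$ has the required pattern for every $k$ and all sufficiently small $\eta$. By the choice of $\eta$ in Section B.2, this covers all sufficiently large $\Lambda$.

For fixed $N$ and $\eta$, the actual objectives are convex. As $\epsilon,\lambda\to0$, they converge locally uniformly to the strictly convex, coercive objective just analyzed, so their minimizers converge as well. The patterns therefore persist for all sufficiently small $\epsilon>0$ and $\lambda\ge0$. ∎
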